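\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSet}{\mathtt{R}}

\begin{document}

\title{\textbf{Constrained Submodular Maximization with an Exact Unconstrained Solver: The Power of Demand Queries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many algorithms for constrained submodular maximization use an algorithm for the unconstrained problem as a subroutine. Buchbinder and Feldman (2016) argued that the technique behind this subroutine suits constrained problems poorly. We determine what can be achieved when the subroutine is a demand oracle, which exactly maximizes the objective minus any linear function.

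For non-negative submodular objectives, under a matroid constraint or in the multilinear relaxation over a solvable down-closed polytope, the optimal ratio is the downward correlation gap $\kappa$. For every fixed $\eps>0$, the ratio $\kappa-\eps$ is achievable in polynomial time, and $\kappa+\eps$ requires exponentially many value and demand queries. We prove that $\kappa$ is computable and at most $30/61$. Thus, even an exact unconstrained solver does not yield the ratio $1/2$ under a partition matroid.

More generally, on every class of polytopes closed under refinement, the best ratio achievable with polynomially many such queries and unbounded computation is the gap between the multilinear and the concave relaxations. For submodular welfare with demand queries, we show that the optimal polynomial time ratio is, up to any fixed $\eps$, the integrality gap of the configuration LP.
\end{abstract}

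\section{Introduction}

Maximizing a non-monotone submodular function subject to a constraint is difficult for two reasons. The algorithm has to decide which elements to spend its resources on, and it also has to decide which of the affordable elements to leave out. The second difficulty is well understood on its own: without a constraint, the optimal approximation ratio is $1/2$~\cite{BFNS12,FMV11}. It is therefore tempting to let an unconstrained algorithm handle this difficulty inside an algorithm for the constrained problem.

This plan was behind the first algorithms to pass the ratio $1/e$~\cite{BFNS14,EN16}. Buchbinder and Feldman~\cite{BF16} objected that the unconstrained technique relies on a symmetry which the constraint destroys, and they obtained a better ratio without it. Their objection leads to a general question. How much can unconstrained optimization contribute to constrained optimization? We answer it for a subroutine that is exact and accepts arbitrary Lagrangian penalties.

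\subsection{Relaxations and Oracles}

Let $f\colon 2^\cN\to\bR_{\ge0}$ be submodular, and let $n=|\cN|$. For $x\in[0,1]^\cN$, let $\RSet(x)$ contain each element $u$ independently with probability $x_u$. The \emph{multilinear extension} and the \emph{concave closure} of $f$ are
\[
 F(x)=\bE[f(\RSet(x))] \qquad\text{and}\qquad
 f^+(x)=\max\{\bE_{O\sim\cD}[f(O)] : \bE_{O\sim \cD}[\one_O]=x\}\enspace,
\]
where $\cD$ ranges over distributions on subsets of $\cN$. Given a polytope $P\subseteq[0,1]^\cN$, the \emph{multilinear relaxation} maximizes $F$ over $P$, and the \emph{concave relaxation} maximizes $f^+$ over $P$. We denote by $OPT$ a most valuable set whose characteristic vector is in $P$. The polytope is \emph{solvable} if linear functions can be optimized over it in polynomial time, and \emph{down-closed} if $0\le y\le x\in P$ implies $y\in P$.

Most works access $f$ through a \emph{value oracle}, which returns $f(S)$ given $S$. In this model, the ratio for the multilinear relaxation over solvable down-closed polytopes rose from $1/e$~\cite{FNS11} to $0.372$~\cite{EN16}, $0.385$~\cite{BF16}, $0.401$~\cite{BF24}, $4/9$~\cite{AL26} and $2\sqrt3-3\approx0.4641$~\cite{AD26}. The hardness bound dropped from $0.478$~\cite{GV11} to $8/17$~\cite{FK26}, and then to about $0.4704$~\cite{AL26}. Very recently, Chen et al.~\cite{CGLSZ27} characterized the optimal ratio as a constant $\chi$, defined as an infimum over certain test functions.

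A \emph{demand oracle} receives prices $p\in\bR^\cN$ and returns a set $S$ maximizing $f(S)-p(S)$, where $p(S)=\sum_{u\in S}p_u$. Extreme prices force elements into or out of the answer, so this oracle also solves the unconstrained problem for every restriction and contraction of $f$. The above hardness results do not address demand queries, and these queries are known to add power. They improve on the value oracle threshold under a cardinality constraint~\cite{BDO12} and for submodular welfare~\cite{FV10}. For the latter problem, Feige and Vondr\'ak~\cite{FV10} obtained a ratio slightly above $1-1/e$, while Dobzinski and Vondr\'ak~\cite{DV13} ruled out ratios above $1-1/(2e)$, even for communication protocols. We are not aware of matching bounds for welfare, or for non-monotone maximization under a matroid constraint.

The quantity that governs our question is the \emph{downward correlation gap}
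\[
 \kappa=\inf_{f,x}\ \frac{\max_{0\le y\le x}F(y)}{f^+(x)}\enspace.
\]
The infimum is over all ground sets, non-negative submodular functions $f$ and vectors $x$ with $f^+(x)>0$. For monotone functions the corresponding constant is $1-1/e$~\cite{CCPV07}. Rubinstein and Singla~\cite{RS17} began the study of correlation gaps for non-monotone functions; see also~\cite{CL21,Du26}. The cut function of a single edge shows that $\kappa\le1/2$, and we know of no earlier bound below $1/2$.

\subsection{Our Contribution}

Our main result identifies $\kappa$ as the approximation threshold for demand queries.

\begin{theorem}\label{thm:main}
Fix $\eps>0$.
\begin{enumerate}
\item There is a randomized polynomial time algorithm that, given value and demand oracles for a non-negative submodular function $f$ and a solvable down-closed polytope $P$, outputs $y\in P$ with $\bE[F(y)]\ge(\kappa-\eps)\cdot f(OPT)$.
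\item Every algorithm that guarantees $\bE[F(y)]\ge(\kappa+\eps)\cdot f(OPT)$ makes $e^{\Omega(n)}$ value and demand queries for infinitely many $n$, even if $P$ is the polytope of a known partition matroid.
\end{enumerate}
\end{theorem}

Points of a matroid polytope can be rounded without loss~\cite{CVZ10}, so both parts apply also to the problem of finding an independent set of a matroid. The next theorem locates the threshold.

\begin{theorem}\label{thm:value}
The constant $\kappa$ is computable to any desired precision, and $\kappa\le 30/61<0.492$.
\end{theorem}

Value oracle algorithms are subject to the second part of Theorem~\ref{thm:main}. Hence, the results of~\cite{AD26,CGLSZ27} give $2\sqrt3-3\le\chi\le\kappa$, and an exact unconstrained solver adds less than $0.028$ to the optimal ratio. We do not find a closed form for $\kappa$, and we do not decide whether $\chi<\kappa$.

The equality between a threshold and a relaxation gap holds far more widely. For $y\in[0,1]^{\cN\times[m]}$, let $\bar y_u=\frac1m\sum_{i=1}^m y_{(u,i)}$. Following~\cite{V13}, we call $P_m=\{y\in[0,1]^{\cN\times[m]}:\bar y\in P\}$ a \emph{refinement} of $P$. Matroid polytopes, matroid base polytopes and polytopes defined by $d$ packing constraints are examples of classes closed under refinement.

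\begin{theorem}\label{thm:general}
Let $\cP$ be a class of non-empty rational polytopes that is closed under refinement, and let
\[
 \gamma(\cP)=\inf_{P\in\cP,\ f}\ \frac{\max_{y\in P}F(y)}{\max_{x\in P}f^+(x)}\enspace,
\]
where $f$ ranges over non-negative submodular functions for which the denominator is positive. With polynomially many value and demand queries and unbounded computation, one can find $y\in P$ with $\bE[F(y)]\ge\gamma(\cP)\cdot\max_{x\in P}f^+(x)$. For every fixed $\eps>0$, guaranteeing $\bE[F(y)]\ge(\gamma(\cP)+\eps)\cdot f(OPT)$ requires exponentially many such queries. The same holds if $f$ is restricted to be monotone throughout.
\end{theorem}

Our methods also apply to submodular welfare, where the matching algorithm is again efficient. The definitions and the proof appear in Appendix~\ref{app:welfare}.

\begin{theorem}\label{thm:welfare}
Let $\gamma_W$ be the integrality gap of the configuration LP for welfare maximization with normalized monotone submodular valuations. For every fixed $\eps>0$, there is a randomized polynomial time $(\gamma_W-\eps)$-approximation using value and demand queries, and a $(\gamma_W+\eps)$-approximation requires exponentially many such queries.
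\end{theorem}

Let us describe the ideas behind the proofs. Demand queries solve the concave relaxation, so the algorithmic task is to round a distribution $\cD$. We draw a constant number of sets from $\cD$, merge the elements in each cell of their Venn diagram, and use an optimal rounding for the resulting instance of constant size. This follows the spirit of the generic rounding of Raghavendra and Steurer~\cite{RS09}. The obstacle is that the samples say almost nothing about elements with tiny marginals, although these may carry most of the value. We add noise so that the output depends only weakly on each sample. This lets us replace the sampled rare elements with their true marginals.

The hardness proof starts from the hidden partition and smoothing method of~\cite{FMV11,V13}. We split each element into many copies, assign the copies to secret groups, and let each group realize a different set from the support of $\cD$. The new observation is that \emph{any} price vector looks almost the same in all the groups. Using different sets in different groups is therefore barely more profitable than using one set in all of them, and a tiny penalty makes it strictly worse. The demand oracle then has no reason to reveal the groups, even though they are needed to satisfy the constraint at a high value. For minimization problems with value queries, a link between integrality gaps and oracle hardness was found by Ene, Vondr\'ak and Wu~\cite{EVW13}.

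\section{Preliminaries}

The demand oracle breaks ties according to a fixed order on the sets. Our algorithms assume that function values and polytope vertices are rational numbers of polynomial encoding length.

We use the standard facts that all second partial derivatives of $F$ are non-positive, and hence, $F$ is concave along every non-negative direction. We also need the following sampling lemma.

\begin{lemma}[Lemma 2.2 of~\cite{BFNS14}]\label{lem:sampling}
Let $g$ be non-negative and submodular, and let $X$ be a random set containing each element with probability at most $p$, not necessarily independently. Then, $\bE[g(X)]\ge(1-p)\cdot g(\varnothing)$.
\end{lemma}

Taking $g(X)=f(S\setminus X)$ shows that deleting each element of $S$ with probability at most $p$ loses at most a $p$ fraction of $f(S)$ in expectation. Taking $g(X)=f(S\cup X)$ shows the same for insertions. For the multilinear extension, this reads as follows.

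\begin{observation}\label{obs:shift}
Let $y\le y'$ be vectors of $[0,1]^\cN$. If $y\ge(1-p)y'$, then $F(y)\ge(1-p)F(y')$. If $y'-y\le p(\one_\cN-y)$, then $F(y')\ge(1-p)F(y)$.
\end{observation}

The next lemma is a special case of a known comparison for associated random variables~\cite{CV04}. We include its short proof.

\begin{lemma}\label{lem:association}
Let $g$ be submodular, with multilinear extension $G$. Let $X$ be a random set that is a non-decreasing function of finitely many independent real random variables. Then, $\bE[g(X)]\le G(\bE[\one_X])$.
\end{lemma}
\begin{proof}
Let $x=\bE[\one_X]$, and let $R$ be distributed like $\RSet(x)$ and independent of $X$. Number the elements $u_1,u_2,\dotsc$, and let $X_i$ agree with $R$ on $u_1,\dotsc,u_i$ and with $X$ on the other elements. For $Y=X_i\setminus\{u_i\}$,
\[
 \bE[g(X_{i-1})]-\bE[g(X_i)]=\bE\big[(\one[u_i\in X]-x_{u_i})\cdot(g(Y\cup\{u_i\})-g(Y))\big]\enspace.
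\]
Given $R$, the first factor has mean zero and is non-decreasing in the underlying variables, while the second is non-increasing in them. By the Harris inequality, the expectation is non-positive. Summing over $i$ proves the lemma.
\end{proof}

Finally, $F$ is Lipschitz away from the boundary of the cube, with a bound that does not depend on the dimension.

\begin{lemma}\label{lem:lipschitz}
For every $W\subseteq\cN$ and $\eta\in(0,1/2)$ there are weights $\mu_u\ge0$ such that all vectors $v,v'$ lying between $\eta\one_W$ and $(1-\eta)\one_W$ obey
\[
 |F(v)-F(v')|\le\sum_{u\in W}\mu_u|v_u-v'_u|\qquad\text{and}\qquad\sum_{u\in W}\mu_u\le2\eta^{-2}F(v')\enspace.
\]
\end{lemma}
\begin{proof}
Let $a=\eta\one_W$, $b=(1-\eta)\one_W$ and $\mu_u=\max\{\partial_uF(a),0\}+\max\{-\partial_uF(b),0\}$. Between $a$ and $b$ we have $\partial_uF(b)\le\partial_uF\le\partial_uF(a)$, which yields the first inequality.

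Let $X=\{u\in W:\partial_uF(a)>0\}$. By concavity, $0\le F(a-\eta\one_X)\le F(a)-\eta\sum_{u\in X}\partial_uF(a)$. Moving up from $b$ gives the analogous bound for the negative derivatives, and thus, $\sum_{u}\mu_u\le(F(a)+F(b))/\eta$. By Observation~\ref{obs:shift}, both $F(a)$ and $F(b)$ are at most $F(v')/\eta$.
\end{proof}

\section{Main Algorithm}\label{sec:main}

Our algorithm has two components. The first is a standard application of the ellipsoid method.

\begin{lemma}\label{lem:lp}
Given value and demand oracles for $f$ and a solvable polytope $P$, one can find in polynomial time a distribution $\cD$ with $\bE_{O\sim\cD}[\one_O]\in P$ and $\bE_{O\sim\cD}[f(O)]=\max_{x\in P}f^+(x)$.
\end{lemma}
\begin{proof}
Let $Q\subseteq\bR^\cN\times\bR$ be the convex hull of the points $(\one_S,0)$ and $(\one_S,f(S))$ for $S\subseteq\cN$. Maximizing a linear function $(c,c_0)$ over $Q$ is trivial when $c_0\le0$. When $c_0>0$, it is a demand query with prices $-c/c_0$. By the equivalence of optimization and separation~\cite{GLS88}, we can maximize the last coordinate over $Q\cap(P\times\bR)$, and write the optimum as a convex combination of polynomially many vertices of $Q$. This combination defines $\cD$.
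\end{proof}

The second component is a rounding procedure, which we develop in Section~\ref{sec:rounding}. It never queries $f$.

\begin{theorem}\label{thm:rounding}
Let $1/\eps\ge16$ be an integer. From $\eps$ one can compute a rational number $\kappa^*\ge\kappa$ and a randomized procedure with the following property. Given the marginals $x$ of a distribution $\cD$ and $O_\eps(1)$ samples from $\cD$, the procedure uses $O_\eps(n)$ operations and outputs a vector $0\le y\le x$ such that
\[
 \bE[F(y)]\ge(1-15\eps)\cdot\kappa^*\cdot\bE_{O\sim\cD}[f(O)]
\]
for every non-negative submodular function $f$.
\end{theorem}

\begin{algorithm}[H]
\caption{\textsf{Main Algorithm}($f,P$)}\label{alg:main}
\DontPrintSemicolon
Find the distribution $\cD$ of Lemma~\ref{lem:lp}, and let $x$ be its vector of marginals.\\
\Return{the output of the procedure of Theorem~\ref{thm:rounding} for $\cD$ and $x$.}
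\end{algorithm}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
The output of Algorithm~\ref{alg:main} is in $P$ because $x\in P$ and $P$ is down-closed. Since $\bE_{O\sim\cD}[f(O)]\ge f(OPT)$, its expected value is at least $(1-15\eps)\kappa\cdot f(OPT)$. It remains to rescale $\eps$.
\end{proof}

When only queries are counted, the minimax theorem can replace Theorem~\ref{thm:rounding}, and $P$ need not be down-closed.

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:general}]
With unbounded computation we can optimize over $P$, and thus, find the distribution $\cD$ of Lemma~\ref{lem:lp} using polynomially many queries. Let $C$ be the convex set of non-negative submodular functions $g$ with $\bE_{O\sim\cD}[g(O)]=1$. In the monotone case we also require $g$ to be monotone. Let $\Pi$ be the convex hull of the distributions of $\RSet(y)$ for $y\in P$; this set is compact.

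By the definition of $\gamma(\cP)$, every $g\in C$ has expectation at least $\gamma(\cP)$ under some member of $\Pi$. The expectation is bilinear, so one member of $\Pi$ works for all $g\in C$. By Carath\'eodory's theorem, it corresponds to a random vector $y\in P$ with finite support. The distribution of $y$ depends only on $P$ and $\cD$, so we can output $y$ without further queries.
\end{proof}

\section{Rounding from Samples}\label{sec:rounding}

In this section we prove Theorem~\ref{thm:rounding}. We begin with the constant size instance that the procedure imitates. For a positive integer $L$, let $\cU$ be the ground set whose elements, called \emph{patterns}, are the non-empty subsets of $[L]$. Let $U_\ell=\{A\in\cU:\ell\in A\}$. For $\cA\subseteq\cU$, let $z^\cA\in[0,1]^\cU$ have the coordinate $|A|/L$ for $A\in\cA$, and $0$ for the other patterns. Define
\[
 \kappa_L=\min\Big\{\max_{\cA\subseteq\cU}G(z^\cA)\ :\ g\colon2^\cU\to\bR_{\ge0}\text{ is submodular and }\frac1L\sum_{\ell=1}^Lg(U_\ell)=1\Big\}\enspace,
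\]
where $G$ is the multilinear extension of $g$. A uniformly random set $U_\ell$ has marginals $z^\cU$, and a multilinear function attains its maximum over a box at a vertex. Hence, $\kappa_L\ge\kappa$.

The definition of $\kappa_L$ is a finite linear program in the values of $g$. Solving its dual gives a distribution of a random family $\cA$ such that
\begin{equation}\label{eq:dual}
 \bE_\cA[G(z^\cA)]\ge\frac{\kappa_L}{L}\sum_{\ell=1}^Lg(U_\ell)\qquad\text{for every non-negative submodular }g\enspace.
\end{equation}
By averaging, we may assume that this distribution is invariant under permutations of $[L]$.

For a rational threshold $\delta\in(0,1]$, we set
\begin{equation}\label{eq:parameters}
 \eta=\eps\delta/2\enspace,\qquad L=\lceil\eps^{-5}\delta^{-1}\eta^{-4}\rceil\enspace,\qquad\delta'=\eps\eta^2/L\enspace.
\end{equation}
An element $u$ is \emph{heavy} if $x_u\ge\delta$, and \emph{light} if $x_u\le\delta'$. For a heavy element $u$ and a set $A\subseteq[L]$, let
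\[
 \phi_u(A)=\begin{cases}|A|/L&\text{if }A\in\cA\text{ and }2\le|A|\le(x_u-\eta)L\enspace,\\0&\text{otherwise}\enspace.\end{cases}
\]
Algorithm~\ref{alg:rounding} handles the case in which every element is heavy or light. Its output clearly obeys $0\le y\le x$.

\begin{algorithm}[H]
\caption{\textsf{Rounding from Samples}($\cD,x,\eps,\delta$)}\label{alg:rounding}
\DontPrintSemicolon
Draw the family $\cA$ and the sets $O_1,\dotsc,O_L\sim\cD$ independently.\\
\ForEach{heavy element $u$}{
 Let $a_u\gets\{\ell\in[L]:u\in O_\ell\}$.\\
 Obtain $A_u$ from $a_u$ by deleting each index independently with probability $\eps$.\\
 Let $y_u\gets\eta+(1-2\eta)\cdot\phi_u(A_u)$.
}
\lForEach{light element $u$}{let $y_u\gets x_u$.}
\Return{$y$.}
\end{algorithm}

\begin{theorem}\label{thm:two_scales}
Let $V=\bE_{O\sim\cD}[f(O)]$. If every element is heavy or light, then Algorithm~\ref{alg:rounding} outputs a vector $y$ with $\bE[F(y)]\ge(1-14\eps)\kappa_LV$.
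\end{theorem}

The general case follows by discarding an intermediate range of marginals, a device used also in~\cite{CGLSZ27}.

\begin{proof}[Proof of Theorem~\ref{thm:rounding} given Theorem~\ref{thm:two_scales}]
Let $\delta_1=1$. For $i=1,\dotsc,1/\eps$, let $L_i$ and $\delta_{i+1}$ be the values of $L$ and $\delta'$ that~\eqref{eq:parameters} assigns to $\delta=\delta_i$. Let $\kappa^*=\min_i\kappa_{L_i}$. The procedure picks $i$ uniformly at random, discards the elements with $x_u\in(\delta_{i+1},\delta_i)$, and runs Algorithm~\ref{alg:rounding} with $\delta=\delta_i$ on the remaining elements. The ranges are disjoint, so each element is discarded with probability at most $\eps$. By Lemma~\ref{lem:sampling}, this loses at most an $\eps$ fraction of $V$ in expectation.
\end{proof}

The rest of this section proves Theorem~\ref{thm:two_scales}. We refer to the random deletions made by Algorithm~\ref{alg:rounding} as the \emph{noise}. For fixed $\cA$ and $b\subseteq[L]$, let $\psi_u(b)$ be the expectation of $\phi_u(A_u)$ over the noise when $a_u=b$. Let $\psi(a)$ be the vector whose coordinate is $\psi_u(a_u)$ for heavy $u$, and $0$ for light $u$.

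The analysis uses a few more objects. Let $B_\ell$ be the set of light elements of $O_\ell\setminus(O_1\cup\dotsb\cup O_{\ell-1})$. Let $\Lambda$ contain each index of $[L]$ with probability $1/L$, independently of the other indices and of everything else, and let $T=\bigcup_{\ell\in\Lambda}B_\ell$. Finally, let $\cE$ be the event that $|\Lambda|\le1/\eps$.

Our first lemma transfers the guarantee of the constant size instance to $f$.

\begin{lemma}\label{lem:transfer}
$\bE[F(\psi(a)+\one_T)]\ge(1-3\eps)\kappa_LV$.
\end{lemma}
\begin{proof}
We assign a set $C_A\subseteq\cN$ to every pattern $A$. For singletons, $C_{\{\ell\}}=B_\ell$. For $|A|\ge2$, the set $C_A$ consists of the heavy elements $u$ with $A_u=A$ and $|A|\le(x_u-\eta)L$. These sets are disjoint, so $g(\cB)=f(\bigcup_{A\in\cB}C_A)$ is a non-negative submodular function on $\cU$.

The set $\bigcup_{A\in U_\ell}C_A$ is contained in $O_\ell$. We claim that, given $O_\ell$, it misses each $u\in O_\ell$ with probability at most $2\eps$. A light element is missed only if it appears in another sample, which has probability at most $L\delta'\le\eps$. For a heavy element, the noise deletes $\ell$ with probability $\eps$. Otherwise, $|A_u|=1+Z$ for a binomial variable $Z$ with $L-1$ trials and success probability $(1-\eps)x_u$. We have $\eta L\le\bE[Z]\le(x_u-2\eta)L$. Thus, the condition $2\le|A_u|\le(x_u-\eta)L$ can fail only when $|Z-\bE[Z]|\ge\eta L/2$. By Chebyshev's inequality, this has probability at most $1/(\eta^2L)\le\eps$. The claim follows, and Lemma~\ref{lem:sampling} gives $\bE[g(U_\ell)]\ge(1-2\eps)V$.

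Let $\cA'$ be $\cA$ together with all the singleton patterns. By Observation~\ref{obs:shift}, $G(z^{\cA'})\ge(1-1/L)G(z^\cA)$. Since $\cA$ is independent of $g$, Inequality~\eqref{eq:dual} yields $\bE[G(z^{\cA'})]\ge(1-3\eps)\kappa_LV$.

Now fix $\cA$, the samples and the noise. The value $G(z^{\cA'})$ is the expectation of $f(T\cup X)$, where $X$ includes the set $C_A$ of each non-singleton pattern $A\in\cA$ independently with probability $|A|/L$. A heavy element $u$ belongs to $X$ with probability $\phi_u(A_u)$. By Lemma~\ref{lem:association}, making the elements of $X$ independent does not decrease the expectation. The noise is independent across elements and does not affect $T$. Therefore, by multilinearity, averaging over the noise replaces each $\phi_u(A_u)$ with $\psi_u(a_u)$.
\end{proof}

Let $T'$ be the set of light elements of $\bigcup_{\ell\in\Lambda}O_\ell$, and let $W$ consist of $T'$ and all the heavy elements. Define $a'$ in the same way as $a$, after replacing each sample $O_\ell$ with $\ell\in\Lambda$ by a fresh sample from $\cD$. We compare the vectors
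\[
 v=\eta\one_W+(1-2\eta)(\psi(a)+\one_T)\qquad\text{and}\qquad v'=\eta\one_W+(1-2\eta)(\psi(a')+\one_{T'})\enspace.
\]
The point of $v'$ is that its heavy and light coordinates are independent of each other.

\begin{lemma}\label{lem:truncate}
$\bE[F(v)\cdot\one[\cE]]\ge(1-10\eps)\kappa_LV$.
\end{lemma}
\begin{proof}
Fix $\cA$ and the samples. The function $h(\Lambda)=F(\psi(a)+\one_T)$ is non-negative and submodular, and hence, subadditive. Let $s=\frac1L\sum_\ell h(\{\ell\})$. Since $\Pr[|\Lambda|=1]\ge1/e$, we have $\bE[h(\Lambda)]\ge s/e$. Moreover, by subadditivity and symmetry,
\[
 \bE[h(\Lambda)\cdot\one[\neg\cE]]\le s\cdot\bE[|\Lambda|\cdot\one[\neg\cE]]\le\eps s\cdot\bE[|\Lambda|^2]\le2\eps s\le6\eps\cdot\bE[h(\Lambda)]\enspace.
\]
To obtain $v$ from $\psi(a)+\one_T$, scale by $(1-2\eta)/(1-\eta)$, and then move each coordinate of $W$ an $\eta$ fraction of the way to $1$. By Observation~\ref{obs:shift}, $F(v)\ge(1-2\eta)h(\Lambda)\ge(1-\eps)h(\Lambda)$. The lemma now follows from Lemma~\ref{lem:transfer}.
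\end{proof}

Next, we show that the noise makes the influence of each sample small.

\begin{lemma}\label{lem:influence}
For every heavy element $u$, set $b\subseteq[L]$ and index $\ell\in b$,
\[
 \bE_\cA\big[|\psi_u(b)-\psi_u(b\setminus\{\ell\})|\big]\le\frac1{2\sqrt{\eps|b|}}\enspace.
\]
\end{lemma}
\begin{proof}
Fix $\cA$ and apply the noise to $b$. Let $Y\in[0,1]$ be the resulting value of $\phi_u$, and for $j\in b$ let $\xi_j$ indicate that $j$ survives. Then,
\[
 \psi_u(b)-\psi_u(b\setminus\{j\})=\bE[Y]-\bE[Y\mid\xi_j=0]=\operatorname{Cov}(Y,\xi_j)/\eps\enspace.
\]
The variables $\xi_j$ are independent, so Bessel's inequality gives $\sum_j\operatorname{Cov}(Y,\xi_j)^2\le\eps(1-\eps)\operatorname{Var}(Y)\le\eps/4$. By the Cauchy--Schwarz inequality, the claimed bound holds on average over $j\in b$. Once we take the expectation over the permutation invariant family $\cA$, all indices $j\in b$ give the same value.
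\end{proof}

\begin{lemma}\label{lem:decouple}
$\bE[F(v)\cdot\one[\cE]]\le(1+2\eps)\cdot\bE[F(v')\cdot\one[\cE]]$.
\end{lemma}
\begin{proof}
Condition on a set $\Lambda$ of size at most $1/\eps$ and on the original samples $O_\ell$ with $\ell\in\Lambda$. This fixes $W$, and thus, also the weights $\mu_u$ of Lemma~\ref{lem:lipschitz}. We claim that $\bE[|v_u-v'_u|]\le\eps\eta^2$ for every $u\in W$.

A light element of $W$ has $v_u\ne v'_u$ only if it appears in a sample whose index is outside $\Lambda$. This has probability at most $L\delta'=\eps\eta^2$.

For a heavy element, let $Z=|a_u\setminus\Lambda|$. This is a binomial variable with at least $L/2$ trials and success probability at least $\delta$, so $\bE[1/(Z+1)]\le2/(\delta L)$. We can turn $a_u$ into $a'_u$ by at most $1/\eps$ insertions and deletions of indices of $\Lambda$. In each step, the larger of the two sets has size at least $Z+1$. Since $\cA$ is independent of $a_u$ and $a'_u$, Lemma~\ref{lem:influence} and Jensen's inequality give
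\[
 \bE[|v_u-v'_u|]\le\frac1\eps\cdot\frac1{2\sqrt\eps}\cdot\sqrt{\frac2{\delta L}}\le\eps\eta^2\enspace.
\]
This proves the claim. Hence, by Lemma~\ref{lem:lipschitz}, $\bE[F(v)-F(v')]\le\eps\eta^2\sum_u\mu_u\le2\eps\cdot\bE[F(v')]$. Averaging over the conditioning completes the proof.
\end{proof}

It remains to relate $v'$ to the output of the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:two_scales}]
Let $r$ be the vector that agrees with $v'$ on the heavy elements and is zero elsewhere, so that $v'=r+(1-\eta)\one_{T'}$. The vector $r$ is independent of the pair $(\Lambda,T')$. Given $|\Lambda|=j$, the set $T'$ is the light part of the union of $j$ independent samples from $\cD$. For $j\le1/\eps$,
\[
 \Pr[|\Lambda|=j]=\binom Lj L^{-j}(1-1/L)^{L-j}\le e^{j/L}\cdot\frac{e^{-1}}{j!}\le e^\eps\cdot\frac{e^{-1}}{j!}\enspace.
\]
Let $T''$ be the light part of the union of a Poisson number, with mean $1$, of fresh samples. Since $F$ is non-negative, $\bE[F(v')\cdot\one[\cE]]\le e^\eps\cdot\bE[F(r+(1-\eta)\one_{T''})]$.

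The numbers of times the different sets are drawn for $T''$ are independent Poisson variables, and $T''$ is non-decreasing in them. Thus, Lemma~\ref{lem:association} allows us to replace $\one_{T''}$ with its expectation, whose light coordinates are $1-e^{-x_u}\le x_u$. Let $x^{\mathrm{light}}$ agree with $x$ on the light elements and be zero elsewhere. By Observation~\ref{obs:shift}, raising the light coordinates to $x_u\le\eps$ loses at most an $\eps$ fraction of the value. Therefore,
\[
 \bE[F(r+x^{\mathrm{light}})]\ge(1-\eps)e^{-\eps}\cdot\bE[F(v')\cdot\one[\cE]]\ge(1-14\eps)\kappa_LV\enspace,
\]
where the last inequality uses Lemmata~\ref{lem:truncate} and~\ref{lem:decouple}. Finally, $(a',\cA)$ is distributed like $(a,\cA)$. Averaging over the noise therefore shows that the leftmost side equals $\bE[F(y)]$.
\end{proof}

\section{Hiding a Solution from Demand Queries}\label{sec:hardness}

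In this section we prove the query lower bounds. Fix a non-negative submodular function $f$ on $\cN$, an integer $L\ge2$ and $\eps\in(0,1)$. The constants of this section may depend on these, but not on $m$. For a multiple $m$ of $L$, a \emph{labeling} is a map $[m]\to[L]$ that takes each value exactly $m/L$ times. We write $\sigma=(\sigma_u)_{u\in\cN}$ for a choice of one labeling per element, and we call $(u,i)$ a \emph{copy} of $u$ with label $\sigma_u(i)$.

\begin{theorem}\label{thm:hiding}
There are constants $c,M>0$ such that, for every large enough multiple $m$ of $L$, there are submodular functions $f_0,f_\sigma\colon2^{\cN\times[m]}\to[0,M]$, where $f_0$ does not depend on $\sigma$, with the following properties.
\begin{enumerate}
\item Their value on the empty set is $f(\varnothing)$, and they are monotone if $f$ is monotone.
\item The multilinear extension of $f_0$ obeys $F_0(y)\le F(\bar y)+\eps$ for every $y$.
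\item For all $S_1,\dotsc,S_L\subseteq\cN$, the set $S_\sigma=\{(u,i):u\in S_{\sigma_u(i)}\}$ obeys $f_\sigma(S_\sigma)\ge\frac{1-\eps}L\sum_{\ell}f(S_\ell)-\eps$.
\item Suppose each $\sigma_u$ is a uniformly random labeling, with arbitrary dependence between different elements. Then, every fixed value or demand query has the same answer for $f_0$ and $f_\sigma$ with probability at least $1-e^{-cm}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the hardness parts of Theorems~\ref{thm:main} and~\ref{thm:general} given Theorem~\ref{thm:hiding}]
Consider a rational polytope $P$ and a function $f$ with $V=\max_{x\in P}f^+(x)>0$. The distributions whose marginals are in $P$ form a rational polytope. Hence, for some $L\ge2$, there are sets $S_1,\dotsc,S_L$ with $\frac1L\sum_\ell\one_{S_\ell}\in P$ and $\frac1L\sum_\ell f(S_\ell)=V$. The characteristic vector of $S_\sigma$ is in $P_m$, so the instance $(f_\sigma,P_m)$ has an integral solution of value at least $(1-\eps)V-\eps$.

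Take an algorithm making at most $e^{cm/2}$ queries, and fix its random bits. Its queries and its output $y\in P_m$ on the instance $(f_0,P_m)$ do not depend on $\sigma$. For a random $\sigma$, Property~4 and the union bound show that it outputs the same $y$ on $(f_\sigma,P_m)$ with probability at least $1-e^{-cm/2}$. Applying Property~4 to each outcome of $\RSet(y)$ gives $\bE_\sigma[F_\sigma(y)]\le F_0(y)+Me^{-cm}$. Thus, by Property~2, the expected value of the output is at most $\max_{x\in P}F(x)+\eps+2Me^{-cm/2}$.

By averaging, there is a fixed $\sigma$ for which this bound holds in expectation over the random bits. For small $\eps$ and large $m$, the ratio of the algorithm therefore exceeds $\max_{x\in P}F(x)/V$ by an arbitrarily small amount at most. The instance has $m|\cN|=O(m)$ elements. Choosing $(P,f)$ close to the infimum defining $\gamma(\cP)$ proves Theorem~\ref{thm:general}.

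For Theorem~\ref{thm:main}, choose $(f,x)$ close to the infimum defining $\kappa$. By continuity, we may assume that $x$ is rational. Take $P=\{y:0\le y\le x\}$, and choose $m$ so that $mx$ is integral. Then, $P_m$ is the polytope of the partition matroid that allows $mx_u$ copies of each element $u$.
\end{proof}

We now construct the functions of Theorem~\ref{thm:hiding}. For $x\in[0,1]^\cN$, let $s(x)$ be the average of its coordinates, and let
\[
 H(x)=F(x)+\frac\eps3\cdot s(x)(4-s(x))\enspace.
\]
We have $F\le H\le F+\eps$, and $H$ is positive outside the origin. All second partial derivatives of $H$ are strictly negative on the cube. If $f$ is monotone, then all its first partial derivatives are strictly positive.

For $w=(w^1,\dotsc,w^L)\in([0,1]^\cN)^L$, define
\[
 \bar w=\frac1L\sum_{\ell=1}^Lw^\ell,\qquad q(w)=\sum_{\ell=1}^L\|w^\ell-\bar w\|_2^2,\qquad H_0(w)=H(\bar w),\qquad H_1(w)=\frac1L\sum_{\ell=1}^LH(w^\ell)\enspace.
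\]
The function $H_0$ ignores the groups, while $H_1$ evaluates each group separately. The next lemma interpolates between them, in the manner of the smoothing in~\cite{V13}. What matters here is that a penalty $\rho$ is charged in full before $H_1$ receives any weight.

\begin{lemma}\label{lem:smoothing}
There are constants $\tau>0$ and $\rho\in(0,\eps]$, and a smooth function $J\ge0$ on $([0,1]^\cN)^L$, such that:
\begin{itemize}
\item all second partial derivatives of $J$ are negative, and if $f$ is monotone, all its first partial derivatives are positive;
\item $J=H_0$ when $q\le\tau$, and $J\le H_0$ when $q\le2\tau$;
\item $J\le\max\{H_0,H_1\}-\rho$ when $q\ge2\tau$;
\item $J\ge(1-\eps)H_1-\eps$ when $q=0$ or $q\ge1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
The polynomial $\Delta=H_1-H_0$ and its gradient vanish when $q=0$. Every point $w$ is at distance $\sqrt{q(w)}$ from the point $(\bar w,\dotsc,\bar w)$, at which $q=0$. Hence, $|\Delta|=O(q)$ and $\|\nabla\Delta\|=O(\sqrt q)$. We also have $\|\nabla q\|=O(\sqrt q)$ and $\|\nabla^2q\|=O(1)$.

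Fix a smooth function $\zeta\colon\bR\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $K\ge1$, let $\tau=e^{-K}/4$ and
\[
 \theta(w)=(1-\eps)\cdot\zeta\Big(\frac1K\ln\frac{q(w)}{2\tau}\Big)\enspace,
\]
with $\theta(w)=0$ when $q(w)=0$. Then, $\theta=0$ when $q\le2\tau$, and $\theta=1-\eps$ when $q\ge1/2$. Furthermore, $\|\nabla\theta\|=O(1/(K\sqrt q))$ and $\|\nabla^2\theta\|=O(1/(Kq))$, with constants independent of $K$. By the product rule, $\tilde J=H_0+\theta\Delta$ obeys
\[
 \nabla^j\tilde J=(1-\theta)\nabla^jH_0+\theta\nabla^jH_1+O(1/K)\qquad\text{for }j\in\{1,2\}\enspace.
\]
The entries of $\nabla^2H_1$ are non-positive, the entries of $\nabla^2H_0$ are below a negative constant, and $1-\theta\ge\eps$. If $f$ is monotone, then the entries of both gradients are above a positive constant. We can therefore fix $K$ so that the derivatives of $\tilde J$ have the required strict signs.

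Finally, let $J=\tilde J-\rho\cdot\zeta(q/\tau-1)$. For small enough $\rho\in(0,\eps]$, the signs of the derivatives are preserved. The function $\tilde J=(1-\theta)H_0+\theta H_1$ is non-negative, and it is positive on the compact set $\{q\ge\tau\}$. Thus, a small enough $\rho$ also keeps $J\ge0$. The last three items follow directly from the formula for $J$.
\end{proof}

For $S\subseteq\cN\times[m]$, let $w^\ell_u(S)$ be the fraction of the copies of $u$ with label $\ell$ that belong to $S$. Then, $\bar w_u(S)$ is the fraction of all the copies of $u$ that belong to $S$, which does not depend on $\sigma$. We define
\[
 f_0(S)=H(\bar w(S))\qquad\text{and}\qquad f_\sigma(S)=J(w(S))\enspace.
\]
The signs of the derivatives make these functions submodular, and monotone when $f$ is monotone.\footnote{The hard instances do not need unbounded precision. Their second differences are at most $-\Omega(m^{-2})$, and in the monotone case their marginal values are $\Omega(1/m)$. Rounding all values down to multiples of $m^{-3}$ thus preserves submodularity and monotonicity. It also preserves the relations $f_\sigma=f_0$ and $f_\sigma\le f_0$ used below, and is negligible compared to $\rho$.} Choose a constant $M$ so that their values are at most $M$, and their marginal values are strictly smaller than $M/m$ in absolute value.

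From now on, $\sigma$ is random as in Property~4. Hoeffding's inequality for sampling without replacement, together with a union bound over $u$ and $\ell$, takes care of value queries.

\begin{observation}\label{obs:value}
For every fixed set $S$, with probability $1-e^{-\Omega(m)}$ we have $q(w(S))\le\tau$, and hence, $f_\sigma(S)=f_0(S)$.
\end{observation}

A demand query depends on all sets at once, including sets that are correlated with $\sigma$. The next lemma shows that such sets are not demanded.

\begin{lemma}\label{lem:demand}
For every fixed price vector $p$, the demand oracles of $f_0$ and $f_\sigma$ give the same answer with probability $1-e^{-\Omega(m)}$. The hidden constant does not depend on $p$.
\end{lemma}
\begin{proof}
For both functions, a copy of price at least $M/m$ is in no optimal answer, and a copy of price at most $-M/m$ is in every optimal answer. Truncating the prices to $[-M/m,M/m]$ therefore changes no answer, and we assume that this has been done. Let $U=\max_S[f_0(S)-p(S)]$, and let $c_u(j)$ be the total price of the $j$ cheapest copies of $u$. Buying the cheapest copies shows that
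\begin{equation}\label{eq:public}
 H(x)-\sum_{u\in\cN}c_u(mx_u)\le U\qquad\text{for every }x\in[0,1]^\cN\text{ such that }mx\text{ is integral}\enspace.
\end{equation}

Write $(t)_+=\max\{t,0\}$ and $\beta=\rho/(2|\cN|)$. Consider the event that, for every element $u$, every label $\ell$ and every price $\lambda$ of a copy of $u$,
\begin{equation}\label{eq:balanced}
 \sum_{i:\,\sigma_u(i)=\ell}(\lambda-p_{(u,i)})_+\le\frac1L\Big(\sum_{i=1}^m(\lambda-p_{(u,i)})_++\beta\Big)\enspace.
\end{equation}
The left hand side is a sum of $m/L$ numbers from $[0,2M/m]$, sampled without replacement. By Hoeffding's inequality, each of these $mL|\cN|$ inequalities fails with probability at most $\exp(-\beta^2m/(2LM^2))$. Assume that all of them hold.

We claim that no group offers a significant discount. Take any set $S$, write $w=w(S)$, and fix $u$ and $\ell$. The number $j=mw^\ell_u$ is an integer, and $S$ contains $j/L$ copies of $u$ with label $\ell$. Let $\lambda$ be the $j$-th lowest price of a copy of $u$, or the lowest one if $j=0$. Then, $c_u(j)=\lambda j-\sum_i(\lambda-p_{(u,i)})_+$. By~\eqref{eq:balanced}, the total price of these $j/L$ copies is at least
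\[
 \frac{\lambda j}L-\sum_{i:\,\sigma_u(i)=\ell}(\lambda-p_{(u,i)})_+\ge\frac{c_u(j)-\beta}L\enspace.
\]
Summing over $u$ and $\ell$, and applying~\eqref{eq:public} to each vector $w^\ell$, we get
\[
 H_1(w)-p(S)\le\frac1L\sum_{\ell=1}^L\Big[H(w^\ell)-\sum_{u\in\cN}c_u(mw^\ell_u)\Big]+\frac\rho2\le U+\frac\rho2\enspace.
\]
In addition, $H_0(w)-p(S)=f_0(S)-p(S)\le U$. Hence, by Lemma~\ref{lem:smoothing}, if $q(w)\ge2\tau$, then $f_\sigma(S)-p(S)\le U-\rho/2$. Otherwise, $f_\sigma(S)-p(S)\le f_0(S)-p(S)$.

We conclude that no set has profit above $U$ under $f_\sigma$, and that every set with profit $U$ under $f_\sigma$ is optimal also for $f_0$. Let $S_0$ be the answer of the oracle of $f_0$. This set does not depend on $\sigma$, so by Observation~\ref{obs:value}, $f_\sigma(S_0)=f_0(S_0)$ with probability $1-e^{-\Omega(m)}$. In this case $S_0$ is optimal for $f_\sigma$, and it is the first optimal set in the tie breaking order.
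\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hiding}]
Property~1 holds by construction. Property~4 follows from Observation~\ref{obs:value} and Lemma~\ref{lem:demand}. For Property~2, note that the coordinates of $\bar w(\RSet(y))$ are independent and have expectation $\bar y$. Since $F$ is multilinear, $F_0(y)\le\bE[F(\bar w(\RSet(y)))]+\eps=F(\bar y)+\eps$.

For Property~3, we have $w^\ell(S_\sigma)=\one_{S_\ell}$. If all the sets $S_\ell$ are equal, then $q=0$. Otherwise, some element belongs to exactly $j$ of them for some $0<j<L$, and $q\ge j(L-j)/L\ge1/2$. In both cases, the last item of Lemma~\ref{lem:smoothing} applies.
\end{proof}

\section{The Value of the Threshold}

In this section we prove Theorem~\ref{thm:value}. Theorem~\ref{thm:rounding} implies $(1-15\eps)\kappa^*\le\kappa\le\kappa^*$ for a number $\kappa^*$ computable from $\eps$. Hence, $\kappa$ is computable, and it remains to bound it from above.

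The instance below contains a frequent element that cancels the value of a rare one. We take this device from an upper bound of Aggarwal and Du~\cite[Theorem~3.4]{AD26}. That bound concerns vectors $y$ chosen without looking at $f$, whereas here every $y\le x$ has to be bad.

\begin{lemma}
$\kappa\le30/61$.
\end{lemma}
\begin{proof}
Let $\cN=\{1,2,3,z,r\}$ and $t\in(0,1)$. Let $(\alpha_0,\dotsc,\alpha_3)=(6,8,4,0)$ and $(\beta_0,\dotsc,\beta_3)=(0,2,1,0)$. For a set $S$ with $k=|S\cap\{1,2,3\}|$, define
\[
 f(S)=\begin{cases}\alpha_k&\text{if }z\in S\enspace,\\ \beta_k+\frac{50}{9t}\cdot\one[r\in S]&\text{if }z\notin S\enspace.\end{cases}
\]
The increments of $\alpha$ are $(2,-4,-4)$, and those of $\beta$ are $(2,-1,-1)$. Both sequences of increments are non-increasing, and the first is termwise at most the second. The marginal value of $r$ depends only on $z$, and it drops when $z$ is added. Thus, $f$ is non-negative and submodular.

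Let $O$ consist of a uniformly random element of $\{1,2,3\}$, together with $r$ with probability $t$, and together with $z$ otherwise. The marginals of $O$ are $x_1=x_2=x_3=1/3$, $x_z=1-t$ and $x_r=t$. Therefore, $f^+(x)\ge8(1-t)+2t+50/9=122/9-6t$.

To bound $F(y)$ for $y\le x$, we relax the constraint on $y_z$ to $y_z\le1$. By multilinearity, we may then assume that $y_z\in\{0,1\}$, that $y_r=t$, and that $j$ of the coordinates $y_1,y_2,y_3$ equal $1/3$ while the others are $0$. The values of $9F(y)$ are as follows.
\[
\begin{array}{c|cccc}
 &j=0&j=1&j=2&j=3\\\hline
 y_z=0&50&56&59&60\\
 y_z=1&54&60&60&56
\end{array}
\]
Hence, $\kappa\le60/(122-54t)$. Letting $t$ tend to $0$ completes the proof.
\end{proof}

\appendix
\section{A Proof of Theorem~\ref{thm:welfare}}\label{app:welfare}

An instance of submodular welfare consists of a set $\cN$ of items and $k$ bidders. Bidder $b$ has a monotone submodular valuation $f^b$ with $f^b(\varnothing)=0$, accessible through its own value and demand oracles. The goal is to find disjoint sets $T_1,\dotsc,T_k$ maximizing the welfare $\sum_bf^b(T_b)$.

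The \emph{configuration LP} chooses a distribution $\cD_b$ over sets for each bidder. It maximizes $\sum_b\bE_{O\sim\cD_b}[f^b(O)]$ subject to $\sum_b\Pr_{O\sim\cD_b}[u\in O]\le1$ for every item $u$. This LP can be solved in polynomial time using demand queries (see~\cite{DNS05}). The constant $\gamma_W$ is the infimum, over all instances with a positive LP value, of the ratio between the optimal welfare and the LP value. Theorem~\ref{thm:welfare} follows from the next two lemmata.

\begin{lemma}
For every fixed $\eps\in(0,1)$, there is a randomized polynomial time algorithm whose expected welfare is at least $(1-3\eps)\gamma_W$ times the LP value.
\end{lemma}
\begin{proof}
Let $L=\lceil\eps^{-3}\rceil$ and $K=\lceil L/\eps\rceil$. Solve the LP, and draw independent sets $O_{b,1},\dotsc,O_{b,L}\sim\cD_b$ for each bidder $b$. Assign each bidder independently and uniformly to one of $K$ teams. Then, prune the sets in two stages.
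\begin{enumerate}
\item Delete each item from each set independently with probability $\eps$.
\item Delete from all the sets every item that now belongs to more than $L$ sets. At the same time, delete an item from the sets of bidder $b$ if it now belongs to a set of another bidder in the team of $b$.
\end{enumerate}
Denote the pruned sets by $O'_{b,\ell}$.

Condition on $O_{b,\ell}$, and let $u\in O_{b,\ell}$. After the first stage, the number of other sets containing $u$ is a sum of independent indicators, with mean at most $(1-\eps)L$ and variance at most $L$. By Chebyshev's inequality, it reaches $L$ with probability at most $1/(\eps^2L)\le\eps$. The expected number of sets of teammates of $b$ that contain $u$ is at most $L/K\le\eps$. Thus, $u$ is deleted with probability at most $3\eps$, and Lemma~\ref{lem:sampling} gives $\bE[f^b(O'_{b,\ell})]\ge(1-3\eps)\cdot\bE[f^b(O_{b,\ell})]$.

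Let $\cN_b=\bigcup_\ell O'_{b,\ell}$. Within a team these sets are disjoint. We treat team $g$ as a single bidder with the monotone submodular valuation $T\mapsto\sum_{b\in g}f^b(T\cap\cN_b)$. Its value for the set $U_{g,\ell}=\bigcup_{b\in g}O'_{b,\ell}$ is $\sum_{b\in g}f^b(O'_{b,\ell})$. We also merge items that belong to exactly the same sets $U_{g,\ell}$ into a single item.

The result is a submodular welfare instance with $K$ bidders and at most $2^{KL}$ items. Giving probability $1/L$ to each set $U_{g,\ell}$ is feasible for its configuration LP. Hence, exhaustive search over a constant number of allocations finds one of welfare at least $\frac{\gamma_W}L\sum_{b,\ell}f^b(O'_{b,\ell})$. If team $g$ receives the set $T$ of original items, we give $T\cap\cN_b$ to each bidder $b\in g$. This is an allocation for the original instance with the same welfare.
\end{proof}

\begin{lemma}
Every algorithm whose approximation ratio is a constant larger than $\gamma_W$ makes exponentially many value and demand queries in the number of items.
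\end{lemma}
\begin{proof}
Fix an instance whose optimal welfare $I$ and LP value $V$ have a ratio $I/V$ smaller than that of the algorithm. The LP has a rational optimal solution. Thus, for some $L\ge2$, there are sets $S_{b,\ell}$ with $\frac1L\sum_{b,\ell}f^b(S_{b,\ell})=V$ such that each item belongs to at most $L$ of them. Apply Theorem~\ref{thm:hiding} to each valuation $f^b$, with a separate collection $\sigma^b$ of labelings. The new set of items is $\cN\times[m]$.

For each item $u$, the planted set of bidder $b$ (given by Property~3) contains $\frac mL\cdot|\{\ell:u\in S_{b,\ell}\}|$ copies of $u$. These numbers add up to at most $m$. We can therefore choose the labelings $\sigma^1_u,\dotsc,\sigma^k_u$ so that different bidders use disjoint copies of $u$. We then apply one uniformly random permutation of $[m]$ to all these labelings. Each of them becomes uniformly random, while the planted sets remain disjoint. Hence, the valuations $f^b_{\sigma^b}$ always admit welfare at least $(1-\eps)V-k\eps$.

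On the other hand, consider any allocation $T_1,\dotsc,T_k$ of the new items, and let $x^b_u$ be the fraction of the copies of $u$ that belong to $T_b$. Then, $\sum_bx^b_u\le1$. Assigning each original item $u$ independently, to bidder $b$ with probability $x^b_u$, shows that $\sum_bF^b(x^b)\le I$. By Property~2, $\sum_bf^b_0(T_b)\le I+k\eps$.

Let $c$ be the smallest of the constants given by Theorem~\ref{thm:hiding} for the $k$ bidders, and suppose that the algorithm makes at most $e^{cm/2}$ queries. Fix its random bits, and consider its run on the valuations $f^b_0$. By Property~4, with probability $1-o(1)$ all the queries of this run and the $k$ sets it outputs receive the same answers and values under $f^b_{\sigma^b}$. Its expected welfare for the latter valuations is thus at most $I+k\eps+o(1)$. For small $\eps$ and large $m$, this contradicts its approximation ratio.
\end{proof}

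\end{document}
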